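# O(sd) Deterministic Fourier Measurements for Stable Recovery of Block Sparse Signals with Long Punctured or Interleaved Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract—** A signal with $s$ active blocks out of $q$, each of length $d\ge\log q$, can be stably recovered from $O(sd)$ Gaussian measurements. Known uniform guarantees for Fourier measurements lose logarithmic factors when the rows are random, and polynomial factors when they are deterministic. We remove both losses for long blocks. Let $q$ and $d$ be powers of two, let $0<\gamma\le 1/2$, and let $d\ge C_\gamma(s\log q)^3$. In deterministic polynomial time we choose $O_\gamma(sd)$ rows of the discrete Fourier transform, and at most $\gamma d$ positions in each consecutive block at which the signal must vanish. Group norm minimization then recovers all such $s$-block sparse signals stably. If the blocks may be interleaved, no position has to vanish, provided that $s\le q^{1/5}$ and $d\ge C(s\log q)^{23}$. The order $sd$ is the minimum possible. For consecutive blocks without vanishing positions, every set of rows with a fixed stability constant has size $\Omega(sd\log(eq/s))$.

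## I. Introduction

Model based compressive sensing uses the structure of a sparse signal to save measurements. For block sparsity the saving is well understood when the measurements are Gaussian. If $s$ of $q$ blocks of length $d$ are active, then $M=O(sd+s\log(eq/s))$ measurements give the block restricted isometry property (RIP), and hence stable recovery by a second order cone program (SOCP) [2]–[4]. For long blocks this is a constant multiple of the number of unknown coefficients.

Pan and Gao [1] asked for the corresponding minimum when the measurements are rows of the discrete Fourier transform (DFT) of length $N=qd$. Adapting [5], they gave the bound $O(sd\log q\,\log(sd\log q)\log^2s)$ for random rows. The recent RIP theorem of [6] gives $O(sd\log(2sd)\log(2eq/s))$. Some logarithm is unavoidable for consecutive blocks: Cevher, Kapralov, Scarlett and Zandieh [7] showed that nonadaptive $\ell_2/\ell_2$ recovery needs $\Omega(sd\log(q/s))$ Fourier samples. Their way around this bound is a randomized algorithm whose samples depend on the signal.

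Much less is known without randomness. Guarantees based on block coherence [8] need order $s^2d$ measurements, and the deterministic Fourier scheme of [9] is quadratic in the sparsity. For general explicit matrices, the recent construction [10] reaches RIP of order $M^{2/3-o(1)}$, while constructions from extractors and expanders [11], [12] lose factors that grow with $N$. Exact block RIP constants of certain matrices built from Young tableaux are computed in [13]. We know of no earlier polynomial time construction, Fourier or otherwise, that gives stable recovery with $M=O(sd)$ at block lengths polynomial in $s\log q$.

In this paper we give such a construction from DFT rows. The rows are fixed in advance, they work for all signals simultaneously, and the decoder is the SOCP used in [1]. For $q$ and $d$ powers of two, we prove the following.

- **Punctured consecutive blocks (Theorem 1).** Fix $0<\gamma\le1/2$ and let $d\ge C_\gamma(s\log q)^3$. If the signal vanishes on a pattern of at most $\gamma d$ positions that we specify, the same in every block, then $O_\gamma(sd)$ rows suffice. The pattern plays the role of null subcarriers in a multicarrier system.
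- **Interleaved blocks (Theorem 2).** If $s\le q^{1/5}$ and $d\ge C(s\log q)^{23}$, we construct a partition of all $N$ coordinates for which $O(sd)$ rows suffice.
- **A converse (Theorem 3).** For consecutive blocks and a fixed stability constant, puncturing a constant fraction is necessary to get below order $sd\log(eq/s)$.

Theorem 1 also yields, for arbitrary $s,q,d$, an explicit submatrix of a larger DFT with $O(sd+s^4\log^3q)$ rows (Corollary 1). Thus the cost of avoiding randomness can be confined to an additive term that does not involve $d$.

The obstruction in [7] is that the transforms of all blocks can concentrate in one short window, so that every window must be sampled heavily. Puncturing forces the transform of each block to spread over many windows. We sample each window just enough to hash the blocks into $O(s)$ buckets, and we vary the hash with the window. Every active block is then isolated in most windows, and it cannot hide in the rest.

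Several ingredients come from earlier work. Combining an uncertainty principle with an extractor is due to Indyk [14], and lifting a small spread subspace through a graph follows [12]. Hashing along dilated progressions is standard in sparse Fourier algorithms [15], and was derandomized in [9]. The converse uses the localized signals of [7]. What we add is a spread subspace of rate close to one that is spanned by characters (Lemma 2), and a way to turn it into a recovery guarantee with only constant loss (Lemma 3).

## II. Review and Problem Formulation

Write $e(\theta)=e^{2\pi i\theta}$ and $[n]=\{0,\dots,n-1\}$, identified with $\mathbb Z_n$. Let $\langle\theta\rangle$ be the distance from $\theta$ to the nearest integer. Throughout, $q\ge2$ and $1\le s\le q$. For $x\in\mathbb C^N$ and $\Omega\subset\mathbb Z_N$ with $|\Omega|=M$, put
$$\hat x(\omega)=\sum_{a\in[N]}x_a\,e(a\omega/N),\qquad \mathbf Fx=M^{-1/2}\big(\hat x(\omega)\big)_{\omega\in\Omega}.$$
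The columns of $\mathbf F$ have unit norm.

**Definition 1 (block sparsity).** Let $\mathbf b_0,\dots,\mathbf b_{q-1}$ partition $[N]$ into sets of size $d$. The blocks are *consecutive* if $\mathbf b_j=jd+[d]$. A vector is $s$-block sparse if it vanishes outside $s$ blocks. The group norm is $\|x\|_{2,1}=\sum_j\|x(\mathbf b_j)\|_2$, and $\sigma_s(x)$ is the distance in this norm from $x$ to the $s$-block sparse vectors.

Let $U\subset[N]$ be the set of usable positions, and let $\mathbb C^U$ denote the vectors supported on $U$. Given $x\in\mathbb C^U$ and data $y$ with $\|y-\mathbf Fx\|_2\le\eta$, the decoder is the SOCP
$$\min_{z\in\mathbb C^U}\|z\|_{2,1}\quad\text{subject to}\quad\|y-\mathbf Fz\|_2\le\eta. \tag{1}$$

**Definition 2 (stability).** The matrix $\mathbf F$ is *$(s,C_0)$-stable on $U$* if
$$\|h\|_2\le C_0\|\mathbf Fh\|_2+\frac{\|h\|_{2,1}}{4\sqrt s}\qquad\text{for all }h\in\mathbb C^U. \tag{2}$$

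This is a form of the robust null space property, and it has the usual consequence.

**Lemma 1.** If (2) holds, then for every $x\in\mathbb C^U$ and every $y$ as above, each solution $x^\#$ of (1) satisfies
$$\|x^\#-x\|_2\le 4C_0\eta+\sigma_s(x)/\sqrt s.$$
Moreover, $\|h\|_2\le2C_0\|\mathbf Fh\|_2$ for all $2s$-block sparse $h\in\mathbb C^U$.

*Proof:* Let $h=x^\#-x$, and let $S$ index the $s$ largest blocks of $x$. Minimality gives
$$\|h\|_{2,1}\le2\|h_S\|_{2,1}+2\sigma_s(x)\le2\sqrt s\|h\|_2+2\sigma_s(x).$$
Insert this and $\|\mathbf Fh\|_2\le2\eta$ into (2). For the last claim, use $\|h\|_{2,1}\le\sqrt{2s}\|h\|_2$ in (2). ∎

We use four known results.

**Fact 1 (conditional expectations [16]).** Let $\xi_v$ be finitely many independent variables, each uniform on a finite set. Consider $L\ge2$ sums $S_a=\sum_v\phi_{a,v}(\xi_v)$ with $|\phi_{a,v}|\le1$, and put $V_a=\sum_v\mathbb E|\phi_{a,v}|^2$. In time polynomial in the tables of the $\phi_{a,v}$, one can find values of the $\xi_v$ such that
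$$|S_a-\mathbb ES_a|\le C\big(\sqrt{V_a\log L}+\log L\big)\qquad\text{for all }a.$$

This is Bernstein's inequality with its exponential moment used as a pessimistic estimator. As a first application, let $m$ divide $n$, and choose one residue from each of the $m$ consecutive runs of length $n/m$ in $\mathbb Z_n$. Every nontrivial character sum over the chosen set has mean zero. We can therefore construct $\Lambda\subset\mathbb Z_n$ with $|\Lambda|=m$ and
$$\Big|\sum_{l\in\Lambda}e(lr/n)\Big|\le C\sqrt{m\log n}\qquad(r\ne0). \tag{3}$$
For $m\le\log n$ this bound is trivial.

**Fact 2 (Tropp [17, Lemma 15 and Proposition 17], after Bourgain and Tzafriri).** Let $W$ be an $n\times n$ matrix with $\|W\|\le1$ and entries bounded by $b$. Let $R,R'$ be independent diagonal matrices whose diagonal entries are independent Bernoulli variables of mean $\delta\in[1/n,1]$. For $0<\lambda<1$ and an integer $p$ with $13\log n\le p\le n/2$,
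$$\big(\mathbb E\|RWR'\|^{2p}\big)^{1/2p}\le8\delta^\lambda\max\{1,\,2pbn^\lambda\}.$$

**Fact 3 (extractors [18, Theorem 1.5]).** For each $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $m,D,D'$ be powers of two with $D'\ge2$, $m\ge2D'^{5/4}$ and $D\ge(\log_2m)^{C_\epsilon}$. There is a polynomial time computable map $\mathrm{Ext}:[m]\times[D]\to[D']$ such that, for every $I'\subset[D']$, at most $2D'^{5/4}$ values $u\in[m]$ satisfy
$$\frac{|\{k:\mathrm{Ext}(u,k)\in I'\}|}{D}>\frac{|I'|}{D'}+\epsilon.$$

This is the extractor that outputs four fifths of the min-entropy $\lceil\frac54\log_2D'\rceil$. If there were more such $u$, the uniform distribution on them would violate the extractor property.

**Fact 4 (large sieve [19]).** If the points $\theta_j$ are $\delta$-separated modulo 1 and $a$ ranges over $L$ consecutive integers, then
$$\sum_j\Big|\sum_ac_ae(a\theta_j)\Big|^2\le(L+\delta^{-1})\sum_a|c_a|^2.$$

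**Remark 1.** To *construct* an object means to compute it deterministically in time polynomial in the length of the transform. Every numerical condition checked below has constant factor slack, so finite precision is enough.

## III. Recovery Guarantees for Deterministic Fourier Measurements

For $f:\mathbb Z_n\to\mathbb C$, write $\|f\|^2=n^{-1}\sum_r|f(r)|^2$. If $f(r)=\sum_la_le(lr/n)$, its *spectrum* is the support of $(a_l)$, and $\|f\|^2=\sum_l|a_l|^2$. Let $D(n)$ be the largest power of two not exceeding $n^{1/3}$.

**Definition 3 (spread functions).** Let $\kappa:\mathbb Z_n\to[D]$ be a coloring. A function $f$ is *$(\epsilon,c)$-spread* if
$$\|f\,1_{\{\kappa\notin I\}}\|\ge c\|f\|\qquad\text{whenever }I\subset[D],\ |I|\le\epsilon D.$$

**Lemma 2.** Let $1/\rho\ge2$ be a power of two. There are $\epsilon,c\in(0,1)$ and $n_*$, depending only on $\rho$, with the following property. For every power of two $n\ge n_*$, one can construct a coloring $\kappa:\mathbb Z_n\to[D(n)]$ and sets $Z_0,Z_1,Z_2\subset\mathbb Z_n$, each of size $\rho n$, such that every function whose spectrum avoids $Z_0\cup Z_1\cup Z_2$ is $(\epsilon,c)$-spread.

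If $\rho=1/2$, the same coloring works when any of the $Z_i$ are replaced by their complements.

*Proof:* All lengths in this proof are powers of two that are large in terms of $\rho$.

*Step 1: an uncertainty principle.* For each length $n$, let $\Lambda_n$ be a set of size $\rho n$ satisfying (3). Let $P$ be the orthogonal projection onto the functions with spectrum in $\Lambda_n$, and put $W=P-\rho\,\mathrm{Id}$. Then $\|W\|\le1$, the diagonal of $W$ is zero, and its entries are at most $C\sqrt{(\log n)/n}\le n^{-9/20}$ in modulus.

Suppose that the spectrum of $f$ avoids $\Lambda_n$. For every $E\subset\mathbb Z_n$ we claim that
$$\|W_{E,E}\|\le\rho/2\quad\Longrightarrow\quad\|f1_{E^c}\|\ge\sqrt{\rho/3}\,\|f\|. \tag{4}$$
Indeed, $Pf=0$ gives
$$\tfrac\rho2\|f1_E\|^2\le\|P(f1_E)\|^2=\|P(f1_{E^c})\|^2\le\|f1_{E^c}\|^2,$$
and (4) follows.

*Step 2: a coloring exists.* Let $\Pi$ be a uniformly random coordinate projection. Since $W$ has zero diagonal,
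$$RWR=4\,\mathbb E_\Pi\big[\Pi RWR(\mathrm{Id}-\Pi)\big].$$
For fixed $\Pi$, the matrix in brackets has the same law as $\Pi RWR'(\mathrm{Id}-\Pi)$. Apply Fact 2 with $\lambda=1/10$ and $p=\lfloor n^{7/20}/2\rfloor$ to get
$$\big(\mathbb E\|RWR\|^{2p}\big)^{1/2p}\le32\delta^{1/10}.$$

Color the points of $\mathbb Z_n$ independently and uniformly with $D=D(n)$ colors, and put $\epsilon_0=(\rho/256)^{10}$. For a fixed $I$ with $|I|\le\epsilon_0D$ and $E=\kappa^{-1}(I)$, Markov's inequality gives
$$\mathbb P\{\|W_{E,E}\|>\rho/4\}\le4^{-p}.$$
Since $D\le p$, some coloring avoids all these events, of which there are at most $2^D$. Exhaustive search therefore finds a coloring with $\|W_{E,E}\|\le\rho/2$ for all such $E$, in time $\exp(O(n\log n))$. By (4), every function whose spectrum avoids $\Lambda_n$ is then $(\epsilon_0,\sqrt{\rho/3})$-spread.

*Step 3: lifting to a much larger length.* Given $n'$, let $n$ be the least power of two with $D(n)\ge(\log_2n')^{C'}$. Here $C'$ is large enough for Fact 3 with errors $\epsilon_0/2$ and $\epsilon_0/4$. Thus $n=(\log n')^{O(1)}$.

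Suppose that we have a coloring $\kappa:\mathbb Z_n\to[D(n)]$ and a set $Z\subset\mathbb Z_n$ such that a spectrum avoiding $Z$ implies $(\epsilon,c)$-spread, where $\epsilon\in\{\epsilon_0,\epsilon_0/2\}$. Put $m=n'/n$, take the extractor with error $\epsilon/2$ and range $[D(n')]$, and define
$$\kappa'(u+mr)=\mathrm{Ext}(u,\kappa(r))\qquad(u\in[m],\ r\in[n]),$$
$$Z'=\Lambda_{n'}\cup\{l\in\mathbb Z_{n'}:l\bmod n\in Z\}.$$

Let $f$ have coefficients $a_l$ that vanish on $Z'$. For each $u$, the function
$$r\mapsto f(u+mr)=\sum_la_l\,e(lu/n')\,e(lr/n)$$
has spectrum avoiding $Z$, so it is $(\epsilon,c)$-spread for $\kappa$.

Fix $I'$ with $|I'|\le\epsilon D(n')/2$. Call $u$ exceptional if $\{k:\mathrm{Ext}(u,k)\in I'\}$ has more than $\epsilon D(n)$ elements. Let $E$ be the union of the cosets $u+m\mathbb Z_{n'}$ with $u$ exceptional. Summing the squared spread inequality over the other cosets gives
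$$\|f1_{\{\kappa'\notin I'\}}\|\ge c\|f1_{E^c}\|.$$
By Fact 3, $|E|\le2n\,n'^{5/12}$. The matrix $W$ of length $n'$ therefore satisfies
$$\|W_{E,E}\|\le|E|\,n'^{-9/20}\le2n\,n'^{-1/30}\le\rho/2.$$
By (4), $f$ is $(\epsilon/2,c\sqrt{\rho/3})$-spread for $\kappa'$.

*Step 4: conclusion.* Reach the desired length $n$ by two lifts. The starting length is $(\log\log n)^{O(1)}$ and tends to infinity with $n$, so the search in Step 2 takes time $n^{o(1)}$. Let $Z_0,Z_1,Z_2$ be the preimages in $\mathbb Z_n$ of the three sets $\Lambda$ that were used. The lemma holds with $\epsilon=\epsilon_0/4$ and $c=(\rho/3)^{3/2}$.

When $\rho=1/2$, complementing one of these sets changes the corresponding $W$ to $-W$. This affects none of the norms above. ∎

The next lemma concerns $Q$ functions that are modulated to different frequencies and added together. It controls any small set of nearly spread functions, using a constant number of samples per unknown in that set.

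**Lemma 3.** Given $\epsilon,c\in(0,1)$, there are $c_1\in(0,1)$ and $C$ with the following property. Let $Q$ be a power of two, let $B$ be a positive integer with $2B\le Q$, and let $\kappa:\mathbb Z_n\to[D]$ be a coloring with $D\ge B\log Q$. In time polynomial in $Q,n,D$, one can find $\Theta\subset\mathbb Z_Q\times\mathbb Z_n$ with $|\Theta|\le2Bn$ for which the following holds.

Let $f_i:\mathbb Z_n\to\mathbb C$, $i\in\mathbb Z_Q$, be arbitrary, and put
$$Y(t,r)=\sum_if_i(r)\,e(it/Q). \tag{5}$$
If $J\subset\mathbb Z_Q$, $|J|\le c_1B$, and $g_j$ is $(\epsilon,c)$-spread for each $j\in J$, then
$$\Big(\sum_{j\in J}\|g_j\|^2\Big)^{1/2}\le C\Big[\Big(\sum_{j\in J}\|f_j-g_j\|^2\Big)^{1/2}+\Big(\frac1{Bn}\sum_\Theta|Y|^2\Big)^{1/2}+\frac1{\sqrt B}\sum_i\|f_i\|\Big]. \tag{6}$$

*Proof:* *Step 1: the samples.* Put $\Phi(\theta)=\min\{1,(B\langle\theta\rangle)^{-2}\}$, so that $\int_0^1\Phi\le4/B$. Let $\Delta\ne0$ in $\mathbb Z_Q$, and let $\sigma$ be a uniformly random odd residue. Then $\Delta\sigma/Q$ is uniform on the odd multiples of $1/Q'$ for some power of two $Q'\ge2$. Since $\Phi$ decreases with $\langle\theta\rangle$,
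$$\mathbb E\,\Phi(\Delta\sigma/Q)\le\frac2{Q'}\sum_{a=1}^{Q'-1}\Phi(a/Q')\le\frac8B.$$
By Fact 1 and $D\ge B\log Q$, we can find odd $\sigma_0,\dots,\sigma_{D-1}$ such that
$$\sum_{k\in[D]}\Phi(\Delta\sigma_k/Q)\le C_1D/B\qquad(\Delta\ne0), \tag{7}$$
where $C_1\ge1$ is absolute. Set $c_1=\epsilon/(2C_1)$ and
$$\Theta=\{(a\sigma_{\kappa(r)},r):\ |a|<B,\ r\in\mathbb Z_n\}.$$
The listed points are distinct because $2B\le Q$.

Let $w_a=(1-|a|/B)/B$, and consider the Fejér kernel
$$H(\theta)=\sum_{|a|<B}w_ae(a\theta)=\Big|\frac1B\sum_{a\in[B]}e(a\theta)\Big|^2.$$
It satisfies $0\le H\le\Phi$ and $H(0)=1$. Write $H_k(\Delta)=H(\Delta\sigma_k/Q)$. For $\kappa(r)=k$, define
$$L_j(r)=\sum_{|a|<B}w_a\,e(-ja\sigma_k/Q)\,Y(a\sigma_k,r)=f_j(r)+\sum_{i\ne j}H_k(i-j)f_i(r). \tag{8}$$

*Step 2: isolation.* Let $J_k$ be the set of $j\in J$ such that $\langle(j-j')\sigma_k/Q\rangle\ge1/B$ for every other $j'\in J$. Fact 4 gives, for every $i$ and every $r$ of color $k$,
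$$\sum_{j\in J_k}H_k(i-j)\le2,\qquad\sum_{j\in J_k}|L_j(r)|^2\le\frac3B\sum_{|a|<B}|Y(a\sigma_k,r)|^2. \tag{9}$$
By (7), a given $j\in J$ lies outside $J_k$ for at most $|J|C_1D/B\le\epsilon D/2$ colors $k$.

Write $\|f\|_{(k)}=\|f1_{\{\kappa=k\}}\|$, so that $\sum_k\|f\|_{(k)}^2=\|f\|^2$. Put
$$b_j=\|g_j\|,\qquad T_j=\sum_{k:\,j\in J_k}\|g_j\|_{(k)}.$$
Discard the colors with $j\notin J_k$, and then the $\lfloor\epsilon D/2\rfloor$ largest terms of $T_j$. At most $\epsilon D$ colors have been discarded, so the squares of the remaining terms sum to at least $c^2b_j^2$. Each remaining term is at most $2T_j/(\epsilon D)$. Hence
$$T_j\ge c\sqrt{\epsilon D/2}\;b_j. \tag{10}$$

*Step 3: summation.* Let $\beta^2=\sum_{j\in J}b_j^2$. Multiply (10) by $b_j$, sum over $j$, and use (8):
$$c\sqrt{\epsilon D/2}\;\beta^2\le\sum_k\sum_{j\in J_k}b_j\Big(\|f_j-g_j\|_{(k)}+\|L_j\|_{(k)}+\sum_{i\ne j}H_k(i-j)\|f_i\|_{(k)}\Big).$$
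By the Cauchy–Schwarz inequality and (9), the first two terms contribute at most
$$\sqrt D\,\beta\Big(\sum_{j\in J}\|f_j-g_j\|^2\Big)^{1/2}+\sqrt D\,\beta\Big(\frac3{Bn}\sum_\Theta|Y|^2\Big)^{1/2}.$$
For the third term, fix $i$. By (9) and (7),
$$\sum_k\Big(\sum_{j\in J_k\setminus\{i\}}b_jH_k(i-j)\Big)^2\le2\sum_{j\in J\setminus\{i\}}b_j^2\sum_kH_k(i-j)\le\frac{2C_1D}B\beta^2.$$
The third term therefore contributes at most $\sqrt{2C_1D/B}\,\beta\sum_i\|f_i\|$. Dividing by $\sqrt D\,\beta$ proves (6). ∎

We now come to the main result.

**Theorem 1 (punctured consecutive blocks).** For every $0<\gamma\le1/2$ there is $C_\gamma$ with the following property. Let $q$ and $d$ be powers of two, let $1\le s\le q$, and suppose that
$$d\ge C_\gamma(s\log q)^3.$$
One can construct $Z\subset[d]$ and $\Omega\subset\mathbb Z_N$ with
$$|Z|\le\gamma d,\qquad M=|\Omega|\le C_\gamma sd,$$
such that, for consecutive blocks, $\mathbf F$ is $(s,C_\gamma)$-stable on $U=\{jd+l:\ j\in[q],\ l\in[d]\setminus Z\}$. The set $Z$ depends only on $d$ and $\gamma$.

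*Proof:* Constants in this proof depend only on $\gamma$. Choose $\rho\in(\gamma/8,\gamma/4]$ with $1/\rho$ a power of two. Apply Lemma 2 with $n=d$, and set
$$Z=Z_0\cup Z_1\cup Z_2\cup\{l:l\ge(1-\rho)d\}.$$
Let $B=Ls$, where the integer $L=L(\gamma)$ is fixed at the end. If $2B>q$, take all $N\le2Bd$ rows, so that $\mathbf F$ is unitary. Otherwise take $\Theta$ from Lemma 3 with $Q=q$ and $n=d$. The assumption on $d$ ensures $d\ge n_*$ and $D(d)\ge B\log q$.

*Step 1: a window.* Let $I=[-\rho/2,1-\rho/2]$ and $K=4/\rho^2$. Define
$$\psi(u)=(1-|u|/K)_+\int_Ie(-\zeta u)\,d\zeta,\qquad G(\zeta)=\int_{\mathbb R}\psi(u)e(\zeta u)\,du.$$
Then $|\psi|\le1$, and $G$ is the convolution of $1_I$ with the probability density $\sin^2(\pi K\zeta)/(\pi^2K\zeta^2)$.

Let $\zeta\in[0,1-\rho]$. Its distance from $I^c$ is at least $\rho/2$. For an integer $\nu\ne0$, the distance from $\zeta-\nu$ to $I$ is at least $|\nu|\rho/2$. Consequently
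$$\sum_{\nu\in\mathbb Z}\ \sup_{0\le\zeta\le1-\rho}\big|G(\zeta-\nu)-1_{\{\nu=0\}}\big|\le\frac4{\pi^2K\rho}+\frac4{3K\rho^2}\le\frac12. \tag{11}$$

For $h\in\mathbb C^U$, write $h_{j,l}=h_{jd+l}$, with $j$ read modulo $q$. Put
$$\tilde h_{i,l}=\sum_{\nu\in\mathbb Z}G(l/d-\nu)\,h_{i-\nu,l},\qquad f_i(r)=\sum_l\tilde h_{i,l}\,e(lr/d).$$
Cyclic shifts of the blocks preserve both norms, so (11) gives
$$\|h\|_2\le2\|\tilde h\|_2,\qquad\|\tilde h\|_{2,1}\le\tfrac32\|h\|_{2,1}. \tag{12}$$
Moreover $\tilde h\in\mathbb C^U$. Hence every $f_i$ is spread, by Lemma 2.

*Step 2: the rows.* The Poisson summation formula reads
$$\sum_{k\in\mathbb Z}\psi(u+k)\,e(\zeta(u+k))=\sum_{\nu\in\mathbb Z}G(\zeta-\nu)\,e(\nu u).$$
Also, for integers $r$ and $\tau$,
$$\hat h(qr+\tau)=\sum_{j,l}h_{j,l}\,e(lr/d)\,e(j\tau/q)\,e\big((l/d)(\tau/q)\big).$$
Taking $u=t/q$ and $\zeta=l/d$, we obtain the exact identity
$$\sum_{\tau\equiv t\ (\mathrm{mod}\ q)}\psi(\tau/q)\,\hat h(qr+\tau)=\sum_{i\in\mathbb Z_q}f_i(r)\,e(it/q)=Y(t,r). \tag{13}$$
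Accordingly, let
$$\Omega=\{qr+\tau\bmod N:\ (t,r)\in\Theta,\ \tau\equiv t\ (\mathrm{mod}\ q),\ |\tau|<Kq\}.$$
Then $M\le4KBd$. Each sum in (13) has at most $2K$ terms, and each $\omega\in\Omega$ arises from at most $2K$ pairs $(\tau,r)$. Therefore
$$\frac1{Bd}\sum_\Theta|Y|^2\le\frac{4K^2}{Bd}\sum_{\omega\in\Omega}|\hat h(\omega)|^2\le16K^3\|\mathbf Fh\|_2^2. \tag{14}$$

*Step 3: stability.* Let $J$ index the $\lfloor c_1B\rfloor$ largest blocks of $\tilde h$. The remaining blocks have total $\ell_2$ norm at most $\|\tilde h\|_{2,1}/\sqrt{c_1B}$. Apply (6) with $g_j=f_j$, and use (12) and (14). This gives
$$\|h\|_2\le C'\|\mathbf Fh\|_2+C'\|h\|_{2,1}/\sqrt B,$$
where $C'$ depends on $\gamma$ but not on $L$. The choice $L=\lceil16C'^2\rceil$ gives (2). ∎

**Corollary 1.** For all integers $q\ge2$, $d\ge1$ and $1\le s\le q$, one can find in deterministic time polynomial in $qd$ an $M\times qd$ submatrix of a DFT, scaled to have unit columns, that is $(s,C)$-stable on all $qd$ coordinates and has
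$$M\le C\,(sd+s^4\log^3q).$$

*Proof:* Let $q'$ be the least power of two with $q'\ge q$. Let $d'$ be the least power of two that is at least $\max\{2d,\,C_{1/2}(s\log q')^3\}$. Apply Theorem 1 to $(s,q',d')$ with $\gamma=1/2$. Keep $d$ usable columns from each of $q$ blocks. Inequality (2) passes to this subspace. ∎

Puncturing can be avoided if the positions left free by one block are given to other blocks. The new difficulty is that several active blocks may then fill in each other's gaps. We arrange for this to happen in few places, and we treat those places with a second set of rows.

**Theorem 2 (interleaved blocks).** There is an absolute constant $C$ with the following property. Let $q$ and $d$ be powers of two, and suppose that
$$1\le s\le q^{1/5},\qquad d\ge C(s\log q)^{23}.$$
One can construct a partition of $[N]$ into $q$ blocks of size $d$, and a set $\Omega$ of at most $Csd$ rows, such that $\mathbf F$ is $(s,C)$-stable on $U=[N]$.

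*Proof:* Take $\epsilon,c$ from Lemma 2 with $\rho=1/2$, and $c_1$ from Lemma 3. Let $L\ge2$ be an absolute constant, to be fixed at the end. Choose powers of two $s'$ and $R$ with
$$Ls\le s'<2Ls,\qquad s'^4\log^5q\le R<2s'^4\log^5q,$$
and put
$$Q=qR,\qquad n=d/R,\qquad m=Rs',\qquad B=\lceil8/c_1\rceil m.$$
If $q$ is below a constant depending on $L$, all $N$ rows may be used. Otherwise $s\le q^{1/5}$ gives $R\le q$, $2s'\le q$ and $2B\le Q$. The assumption on $d$ makes $n$ a power of two with $n\ge n_*$ and $D(n)\ge B\log Q$, because $R(B\log Q)^3=O_L(s^{19}\log^{23}q)$. The constants $C$ in the steps below do not depend on $L$.

*Step 1: fibers and parts.* Write each index in $[N]$ as $i+Ql$ with $i\in[Q]$ and $l\in[n]$. We call the indices with a given $i$ the *fiber* $i$. For $r\in[n]$, put
$$f_i(r)=e(ir/N)\sum_lh_{i+Ql}\,e(lr/n).$$
Then $\hat h(r+nt)=Y(t,r)$, with $Y$ as in (5).

The sets $Z_0,Z_1,Z_2$ of Lemma 2 divide $\mathbb Z_n$ into eight cells $A_1,\dots,A_8$. These divide each fiber into eight *parts*. By the last statement of Lemma 2, the contribution of any one part to $f_i$ is spread. The unimodular factor $e(ir/N)$ does not affect this property.

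Write $i=qv+a$ with $v\in[R]$ and $a\in[q]$. Given shifts $\pi_{v,p}\in\mathbb Z_q$, assign part $p$ of fiber $qv+a$ to block $a-\pi_{v,p}\bmod q$. Each block receives one part for each pair $(v,p)$, so it has size $Rn=d$. Let $\Gamma_{j,p}$ be the set of $R$ fibers whose part $p$ belongs to block $j$.

*Step 2: the rows.* Take $\Theta$ from Lemma 3, and take $\Lambda\subset\mathbb Z_Q$ of size $m$ from (3). Let
$$\Omega=\{r+nt:\ (t,r)\in\Theta\cup(\Lambda\times[n])\}.$$
Then $M\le(2B+m)n\le Cmn=Cs'd$.

Define the Hermitian $Q\times Q$ matrix
$$W(i,i')=\frac1m\sum_{t\in\Lambda}e((i'-i)t/Q)-1_{\{i=i'\}}.$$
Its diagonal is zero, and its entries are bounded by $b=C\sqrt{(\log q)/m}$. Since $(m/Q)(W+\mathrm{Id})$ is a projection,
$$W^2=(Q/m-2)\,W+(Q/m-1)\,\mathrm{Id}. \tag{15}$$

*Step 3: the shifts.* We choose the shifts to satisfy two families of conditions. For all $p\ne p'$ and $a\in\mathbb Z_q$,
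$$|\{v:\pi_{v,p}-\pi_{v,p'}=a\}|\le C\log q. \tag{16}$$
For all $j,p,i,i'$,
$$\Big|\sum_{u\in\Gamma_{j,p}}W(i,u)\overline{W(i',u)}-\frac{W^2(i,i')}q\Big|\le Cb^2\sqrt{R\log q}. \tag{17}$$

To do so, let the vectors $(\pi_{v,1},\dots,\pi_{v,8})$ be independent and uniform in $\mathbb Z_q^8$. The count in (16) is a sum of independent indicators with mean $R/q\le1$. The sum in (17) has $R$ independent terms bounded by $b^2$, and its mean is $W^2(i,i')/q$. There are $q^{O(1)}$ conditions, so Fact 1 supplies the shifts.

*Step 4: fibers with one active part.* Fix $h\in\mathbb C^N$, and let $S$ index its $s'$ largest blocks. Then
$$\|h_{S^c}\|_2\le\|h\|_{2,1}/\sqrt{s'}. \tag{18}$$
Call a part active if its block lies in $S$. Let $J$ be the set of fibers with exactly one active part, and let $g_i$ be the contribution of that part to $f_i$. We have
$$|J|\le8Rs'\le c_1B,\qquad\sum_{i\in J}\|f_i-g_i\|^2\le\|h_{S^c}\|_2^2,\qquad\sum_i\|f_i\|\le\sqrt{8R}\,\|h\|_{2,1}.$$
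Lemma 3 and (18) now give
$$\Big(\sum_{i\in J}\|g_i\|^2\Big)^{1/2}\le C\|\mathbf Fh\|_2+C\|h\|_{2,1}/\sqrt{s'}. \tag{19}$$

*Step 5: fibers with several active parts.* Let $X$ be the set of these fibers. By (16), $|X|\le Cs'^2\log q$. The choice of $R$ then gives
$$|X|\,b\le C,\qquad|X|\,b^2\sqrt{R\log q}\le C/s'.$$
By (15), the matrix $W^2/q$ has diagonal entries at most $1/s'$, and off-diagonal entries at most $b/s'$ in modulus. Bound the norm of the Gram matrix in (17), restricted to $X$, by its largest absolute row sum. This yields
$$\|W_{X,\Gamma_{j,p}}\|^2\le C/s'\qquad\text{for all }j,p. \tag{20}$$

For $i\in X$ we have the identity
$$f_i(r)=\frac1m\sum_{t\in\Lambda}e(-it/Q)\,Y(t,r)-\sum_uW(i,u)f_u(r).$$
Take the $\ell_2$ norm over $i\in X$ and the normalized $\ell_2$ norm over $r$. The first term contributes at most
$$\Big(\frac{1+|X|b}{mn}\sum_{\Lambda\times[n]}|Y|^2\Big)^{1/2}\le C\|\mathbf Fh\|_2.$$
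For the second term, split $(f_u)_u$ according to the block $j$ and the part number $p$. The piece $(j,p)$ is supported on $\Gamma_{j,p}$, and the norms of all pieces sum to at most $\sqrt8\,\|h\|_{2,1}$. By (20),
$$\Big(\sum_{i\in X}\|f_i\|^2\Big)^{1/2}\le C\|\mathbf Fh\|_2+C\|h\|_{2,1}/\sqrt{s'}. \tag{21}$$

Every coordinate of $h$ is accounted for in (18), (19) or (21). Hence
$$\|h\|_2\le C\|\mathbf Fh\|_2+C\|h\|_{2,1}/\sqrt{Ls},$$
and a large enough $L$ gives (2). ∎

**Remark 2.** Recovery requires injectivity on $s$ blocks. This forces $M\ge(1-\gamma)sd$ in Theorem 1 and $M\ge sd$ in Theorem 2, so both theorems have the minimum order. By Lemma 1 they give the lower inequality of the block RIP, with a constant independent of $s,q,d$. We do not claim the upper inequality, which recovery does not need.

## IV. A Lower Bound for Consecutive Blocks

Suppose that some decoder recovers all $s$-block sparse signals in $\mathbb C^U$ with error at most $C_0\eta$. Applying it to the midpoint of the measurements of two such signals gives
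$$\|h\|_2\le C_0\|\mathbf Fh\|_2\qquad\text{for all }2s\text{-block sparse }h\in\mathbb C^U. \tag{22}$$
The following version of the obstruction in [7] applies to this notion of stability and tolerates some puncturing.

**Theorem 3.** For every $C_0\ge1$ there are $\alpha,c>0$ with the following property. Let $q,d$ be arbitrary, let the blocks be consecutive, and let $|U|\ge(1-\alpha)N$. Then every set of rows satisfying (22) has
$$M\ge c\,sd\log(eq/s).$$

*Proof:* Let $\alpha\le1/2$ be small in terms of $C_0$, and put $p=\lfloor q/s\rfloor$. Some $s$ blocks contain at least $sd/2$ usable positions, so $M\ge sd/2$. We may therefore assume $p\ge256$.

Fix $s$ disjoint groups of $p$ block indices. Form $z\in\mathbb R^q$ by choosing one index uniformly from each group and giving it an independent random value $\pm s^{-1/2}$. Independently choose $\nu$ uniformly in $\mathbb Z_N$, and set
$$x_a=d^{-1/2}\,z_{\lfloor a/d\rfloor}\,e(-a\nu/N).$$
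Let $\Omega_\nu$ be the set of rows within cyclic distance $q/\alpha$ of $\nu$. If $\omega$ is at cyclic distance $k\ge1$ from $\nu$, then
$$\mathbb E_z|\hat x(\omega)|^2=\frac1d\Big|\sum_{l\in[d]}e(lk/N)\Big|^2\le\frac{N^2}{4dk^2}.$$
Averaging over $z$ and $\nu$, and using $sp\ge q/2$, gives
$$\mathbb E|\Omega_\nu|\le\frac{3M}{\alpha d},\qquad\mathbb E\|\mathbf Fx\|_2^2=1,\qquad\mathbb E\|(\mathbf Fx)_{\Omega\setminus\Omega_\nu}\|_2^2\le\alpha,$$
$$\mathbb E\|x_{U^c}\|_2^2=\mathbb E\|\mathbf Fx_{U^c}\|_2^2\le2\alpha.$$

Divide each of these five quantities by its bound, add them, and fix a $\nu$ for which the conditional mean of the sum is at most 5. Then $|\Omega_\nu|\le15M/(\alpha d)$. For at least half of the vectors $z$, we have $\|\mathbf Fx\|_2\le\sqrt{10}$, and the other three norms are at most $\sqrt{20\alpha}$.

A random $z$ shares at least $s/2$ indices with a fixed one with probability at most $2^sp^{-s/2}$. From the good half we can therefore select at least $2^{-s-1}p^{s/2}\ge p^{s/4}$ vectors, any two of which share fewer than $s/2$ indices. The corresponding signals satisfy $\|x-x'\|_2\ge1$. Applying (22) to $(x-x')_U$ gives
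$$\|(\mathbf Fx-\mathbf Fx')_{\Omega_\nu}\|_2\ge\frac{1-2\sqrt{20\alpha}}{C_0}-4\sqrt{20\alpha}\ge\frac1{2C_0}.$$
These separated points lie in a ball of radius $\sqrt{10}$ in $\mathbb C^{\Omega_\nu}$. Comparing volumes,
$$p^{s/4}\le(1+4\sqrt{10}\,C_0)^{2|\Omega_\nu|}.$$
Together with $|\Omega_\nu|\le15M/(\alpha d)$, this proves the theorem. ∎

In particular, the constant $C_\gamma$ in Theorem 1 must grow without bound as $\gamma\to0$.

## V. Conclusions

For $q$ and $d$ powers of two and blocks of length polynomial in $s\log q$, a deterministic set of $O(sd)$ DFT rows supports uniform stable recovery by the group norm program. This holds for consecutive blocks after puncturing an arbitrarily small fixed fraction of each block. It also holds without puncturing, for a constructed interleaving, when $s\le q^{1/5}$. Full consecutive blocks need an extra factor of order $\log(eq/s)$.

The constants in our constructions are large, and the results concern the order of the measurement count. It remains open whether an efficient deterministic construction can reach $O(sd)$ at block lengths near $\log q$, or can satisfy both inequalities of the block RIP with $O(sd)$ DFT rows.
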